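\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\sE}{\mathscr E}
\newcommand{\sH}{\mathscr H}
\newcommand{\sM}{\mathscr M}
\newcommand{\bG}{\mathbf G}
\newcommand{\bP}{\mathbf P}
\newcommand{\bW}{\mathbf W}
\newcommand{\dint}{\textup{d}}
\newcommand{\ii}{\textup{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

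\title[Entries of Random Matrices in Matrix $p$-balls]{Entries of Random Matrices in Matrix $p$-balls\\ and the Optimal Speed of their Large Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The empirical measure of the $n^2$ entries of a random matrix with a $p$-radial distribution on a self-adjoint or non-self-adjoint matrix $p$-ball is studied. For $0<p<2$ and mixing variables of order at most $n^2$, a lower bound rules out a large deviation principle with good rate function at the speed $n^2$ known for the spectrum, and at every speed faster than $n^{1+p/2}$. For exponentially concentrated mixing variables, which include those of the cone measure and the uniform distribution, the bound is shown to be sharp by means of a full large deviation principle with speed $n^{1+p/2}$. The rate function is finite only on Gaussian convolutions and is given by the least Schatten norm of a kernel with prescribed value distribution. It is explicit in the non-self-adjoint case. Under the same assumption, deviations for $2\le p<\infty$ are shown to occur on the scale $n^2$.
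\end{abstract}

\maketitle

\section{Introduction}

A point of a high-dimensional space is conveniently summarized by the empirical measure of its coordinates. A matrix has two such summaries, one formed by its entries and one by its spectrum. The $\ell_p^n$-balls are defined through coordinates, while the unit balls of the Schatten classes, called matrix $p$-balls here, are defined through the spectrum. Large deviations of random points in both families have become a useful tool in asymptotic geometric analysis, see the survey \cite{Prochno}.

On the $\ell_p^n$-ball, the representation of Schechtman and Zinn \cite{SZ} for the cone measure and the uniform distribution was extended by Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN} to a class of $p$-radial distributions, indexed by the law of a non-negative mixing variable $W$. For the cone measure, Kim and Ramanan \cite{KR} proved a large deviation principle (LDP) with speed $n$ for the empirical measure of the coordinates. On matrix $p$-balls, Kabluchko, Prochno and Th\"ale \cite{KPT} proved LDPs with speed $n^2$ for the empirical spectral measure, and Juhos, Kabluchko and Prochno \cite{JKP} treated rectangular matrices. Kaufmann and Th\"ale \cite{KT} placed both settings in one framework. They introduced $p$-radial distributions on matrix $p$-balls and studied, side by side, the large deviations of coordinates in the first setting and of spectra in the second.

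In all of this work the speed is of the order of the dimension. For $p=2$ the two halves of \cite{KT} describe the same random object, since the Hilbert--Schmidt ball is a Euclidean ball whose coordinates are the matrix entries. This suggests that the results on matrix $p$-balls might be improved to cover the entries for every $p$. We show that for $p<2$ this is impossible at the speed of the dimension, and we determine what holds instead.

Let $Z^{(n)}$ have the $p$-radial distribution with mixing variable $W_n$, and put
$$
\mu_n:=\frac1{n^2}\sum_{i,j=1}^n\delta_{n^{1/p+1/2}Z^{(n)}_{ij}} .
$$
If $0<p<2$ and $(W_n/n^2)$ is tight, then $(\mu_n)$ satisfies no LDP with good rate function at a speed faster than $n^{1+p/2}$. If $W_n/n^2$ concentrates at a constant exponentially fast in $n^2$, then an LDP with speed $n^{1+p/2}$ does hold. Its rate function is infinite except on convolutions with a fixed Gaussian law $\gamma_\sigma$, where
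$$
\mathcal I(\gamma_\sigma*\nu)=a\,\inf\big\{\|K\|_p^p:\ K \text{ is a kernel on $[0,1]^2$ whose values have distribution }\nu\big\}.
$$
Here $a$ and $\sigma$ are explicit, $\|K\|_p$ is the Schatten norm of the integral operator, and $K$ is self-adjoint if the matrices are. In the non-self-adjoint case the infimum is the second moment of $\nu$ raised to the power $p/2$. In the self-adjoint case it depends on more than the second moment. For one two-point law it is a multiple of $\zeta(p)$ when $p>1$, and infinite when $p\le1$.

The closest precedent concerns the opposite situation. Bordenave and Caputo \cite{BC} considered Wigner matrices whose \emph{entries} have tails $e^{-ct^p}$, $p<2$, and proved an LDP for the \emph{spectrum} with speed $n^{1+p/2}$ and a rate function that is finite only on free convolutions with the semicircle law. In our theorem entries and spectrum change places, and classical convolution replaces free convolution. We borrow their idea of splitting the matrix into a bounded and a large part. Slow deviations of spectral moments were found by Augeri \cite{Aug18}, and in greater generality by Wang and Zeng \cite{WZ}, who deduced the volume asymptotics for differences of Schatten balls. Their results give the speed $n^{1+p/2}$ for the second moment of $\mu_n$. This moment is a spectral quantity and is not weakly continuous, so it determines neither the speed nor the rate function of $\mu_n$. The typical Gaussian behavior of the entries of invariant ensembles is well known, see E.~and M.~Meckes \cite{MM}. We are not aware of an earlier LDP for $\mu_n$ with $p\ne2$.

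The argument has three parts. In Section \ref{sec:entries} we show that $\mu_n$ is close to a Gaussian convolution outside an event of probability $e^{-cn^2}$. In Section \ref{sec:kernels} we study the variational problem for kernels. Section \ref{sec:LDP} contains the lower bound and the matching LDP, with an application to the volume of a matrix $p$-ball outside an entrywise $\ell_q$-ball for $p,q<2$. Section \ref{sec:fast} complements this by two-sided bounds on the scale $n^2$, for measures that are not Gaussian convolutions and for $p\geq2$. We begin with notation and the results we quote.

\section{Preliminaries and Notation}

\subsection{Notation and important distributions}
Fix $\beta\in\{1,2,4\}$ and let $\F\cong\R^\beta$ be the real numbers, the complex numbers or the quaternions, respectively. We treat two cases simultaneously. In \emph{case $\sM$}, $\sE_n$ is the space of all $(n\times n)$-matrices over $\F$. In \emph{case $\sH$}, it is the space of self-adjoint ones. Its real dimension $N_n$ is $\beta n^2$ or $n+\beta n(n-1)/2$, so that $\kappa:=\lim N_n/n^2$ is $\beta$ or $\beta/2$.

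For a matrix or compact operator $A$ with singular values $s_1(A)\ge s_2(A)\ge\ldots$ we write $\|A\|_p^p:=\sum_i s_i(A)^p$ and $\|A\|_\infty:=s_1(A)$. We use Weyl's inequalities $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$ and the subadditivity of $\|\cdot\|_p^{\min\{1,p\}}$. For $\beta=4$ these follow by passing to the complex representation.

Let $\cP$ be the space of Borel probability measures on $\F$ with the weak topology. In case $\sH$ we restrict $\cP$ to the measures invariant under conjugation. We put $m_q(\mu):=\int|z|^q\,\mu(\dint z)$ and
$$
L(A):=\frac1{n^2}\sum_{i,j=1}^n\delta_{\sqrt n A_{ij}}\in\cP,\qquad A\in\sE_n,
$$
so that $m_2(L(A))=\|A\|_2^2/n$. Let $G$ be a centered isotropic Gaussian vector in $\F$ with $\E|G|^2=1$, and let $\gamma_\tau$ be the law of $\tau G$. By $\bG(s,1)$ we denote the gamma distribution with shape $s$ and rate $1$.

Choose compactly supported $1$-Lipschitz functions $\varphi_l:\F\to[-1,1]$, $l\geq1$, whose span is dense in $C_0(\F)$. Then
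$$
d(\mu,\nu):=\sum_{l\ge1}2^{-l}\Big|\int\varphi_l\,\dint\mu-\int\varphi_l\,\dint\nu\Big|
$$
metrizes $\cP$. The obvious couplings give
\begin{equation}\label{eq:metric}
d(L(A),L(B))\le\frac{\|A-B\|_2}{\sqrt n},\qquad d(\gamma_\tau*\nu,\gamma_{\tau'}*\nu)\le|\tau-\tau'|,\qquad d(\gamma_\tau*\nu,\gamma_\tau)\le m_2(\nu)^{1/2}.
\end{equation}
Since the $\varphi_l$ have compact support, we also have
\begin{equation}\label{eq:dilation}
\lim_{\rho\to1}\ \sup_{n\in\N,\,A\in\sE_n}d(L(\rho A),L(A))=0.
\end{equation}

\subsection{Background material on large deviations and concentration}
Random elements $\xi_n$ of a metric space satisfy an LDP with speed $v_n$ and lower semi-continuous rate function $\mathcal I\geq 0$ if
$$
\limsup_{n\to\infty}\frac1{v_n}\log\Pro(\xi_n\in C)\le-\inf_C\mathcal I,\qquad \liminf_{n\to\infty}\frac1{v_n}\log\Pro(\xi_n\in O)\ge-\inf_O\mathcal I
$$
for all closed $C$ and open $O$. The rate function is good if its sub-level sets are compact, see \cite{DZ}.

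We say that $\xi_n$ converges to a point $\xi$ \emph{overwhelmingly} if for every neighborhood $O$ of $\xi$ there is $c>0$ with $\Pro(\xi_n\notin O)\le e^{-cn^2}$ for large $n$. This property is preserved by maps that are continuous at $\xi$.

The following concentration inequality is contained in \cite[Theorem 5.17]{Meckes}.

\begin{proposition}\label{prop:conc}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge3$ and let $U$ be Haar distributed on $SO(n)$, $U(n)$ or the compact symplectic group $Sp(n)$, or on the product of two copies of one of them. If $F$ is $\Lambda$-Lipschitz for the Hilbert--Schmidt distance, then $\Pro(|F(U)-\E F(U)|>t)\le2e^{-c_0nt^2/\Lambda^2}$ for all $t>0$.
\end{proposition}

\subsection{Geometry of matrix $p$-balls}
For $0<p<\infty$ let $\B^n_{p,\beta}:=\{A\in\sE_n:\|A\|_p\le1\}$, and let $\bW_n$ be a probability measure on $[0,\infty)$. Take independent $\Theta$, $S$ and $W_n$, where $\Theta$ is distributed according to the cone measure on $\partial\B^n_{p,\beta}$, $S\sim\bG(N_n/p,1)$ and $W_n\sim\bW_n$. The $p$-radial distribution $\bP_{n,p,\bW_n,\beta}$ is the law of
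$$
Z^{(n)}:=\Big(\frac{S}{S+W_n}\Big)^{1/p}\Theta,
$$
compare \cite[Theorems 4.1 and 4.4]{KT}. The choices $\bW_n=\delta_0$ and $\bW_n=\bG(1,1)$ give the cone measure and the uniform distribution. Our object of study is $\mu_n=L(n^{1/p}Z^{(n)})$. Several results will assume that
\begin{equation}\tag{W}\label{W}
W_n/n^2\to\alpha\in[0,\infty)\quad\text{overwhelmingly.}
\end{equation}
By Chernoff's bound, \eqref{W} holds for the beta-type distributions given by $\bW_n=\bG(\alpha_n,1)$ with $\alpha_n/n^2\to\alpha$. It holds with $\alpha=0$ for the cone measure and the uniform distribution. Likewise, $S/n^2\to\kappa/p$ overwhelmingly.

With any $\alpha\ge0$ we associate the constants
\begin{equation}\label{eq:constants}
a:=\frac\kappa p+\alpha,\qquad b:=\bigg(\frac{\kappa\sqrt\pi\,\Gamma(\frac p2)}{a\,\Gamma(\frac{p+1}2)}\bigg)^{1/p},\qquad \sigma^2:=\frac{p\,b^2}{2(p+2)}.
\end{equation}
By polar integration, $Y:=(S/(an))^{1/p}\,\Theta$ has a density on $\sE_n$ proportional to $e^{-an\|A\|_p^p}$. It is independent of $W_n$, and
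\begin{equation}\label{eq:rep}
S=an\|Y\|_p^p,\qquad \mu_n=L(\rho_nY),\qquad\text{where}\quad \rho_n:=\Big(\frac{an^2}{S+W_n}\Big)^{1/p}.
\end{equation}
Under \eqref{W}, $\rho_n\to1$ overwhelmingly.

By unitary invariance and the Weyl integration formulas \cite[Propositions 4.1.1 and 4.1.3]{AGZ}, we may write $Y=U\diag(X)V^*$, with $X$ independent of $(U,V)$. Here $U$ and $V$ are Haar distributed on the unitary group of $\F^n$. They are independent in case $\sM$, and $V=U$ in case $\sH$. The vector $X$ has density proportional to $f(x)\,e^{-an\sum_i|x_i|^p}$, where in cases $\sM$ and $\sH$, respectively,
\begin{equation}\label{eq:weights}
f(x)=\prod_{i<j}|x_i^2-x_j^2|^\beta\prod_ix_i^{\beta-1}\ \text{ on }\R_+^n,\qquad f(x)=\prod_{i<j}|x_i-x_j|^\beta\ \text{ on }\R^n.
\end{equation}

Let $\mathsf u$ have the Ullman density $\frac p\pi\int_{|x|}^1t^{p-1}(t^2-x^2)^{-1/2}\,\dint t$ on $[-1,1]$. It is centered and $\E\mathsf u^2=p/(2(p+2))$. By \cite[Theorems 1.1 and 1.5, Corollaries 1.4 and 1.6]{KPT}, the empirical measure of the eigenvalues (case $\sH$) or singular values (case $\sM$) of $n^{1/p}\Theta$ satisfies an LDP with speed $n^2$ and a good rate function. Its only zero is the law of $b_p\mathsf u$ or of $b_p|\mathsf u|$, respectively, where $b_p=(pa/\kappa)^{1/p}b$. Rescaling gives the following statement.

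\begin{proposition}\label{prop:KPT}
The measure $\frac1n\sum_i\delta_{X_i}$ converges overwhelmingly to the law of $b|\mathsf u|$ in case $\sM$, and to the law of $b\mathsf u$ in case $\sH$.
\end{proposition}

\section{Entry distributions on matrix $p$-balls}\label{sec:entries}

For $T>b$ we write $\diag(X)=D^\flat+D^\sharp$, where $D^\flat$ keeps the $X_i$ with $|X_i|\le T$ and $D^\sharp$ keeps the others. We call $Y^\sharp:=UD^\sharp V^*$ the large part of $Y$. The main result of this section says that the remaining part acts on the entries like independent Gaussian noise.

\begin{thm}\label{thm:conv}
Let $0<p<\infty$ and $T>b$, and assume \eqref{W}. Then $d(\mu_n,\gamma_\sigma*L(Y^\sharp))\to0$ overwhelmingly.
\end{thm}

We first treat a deterministic large part. For a real diagonal matrix $D$ define $\tau(D)\geq0$ by $\tau(D)^2=\frac1n\Tr D^2$ in case $\sM$ and $\tau(D)^2=\frac1n\Tr D^2-(\frac1n\Tr D)^2$ in case $\sH$. The limit laws in Proposition \ref{prop:KPT} are supported in $(-T,T)$. Hence
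\begin{equation}\label{eq:bulk}
\tau(D^\flat)\to\sigma\quad\text{and}\quad\frac1n\operatorname{rank}D^\sharp\to0\qquad\text{overwhelmingly.}
\end{equation}

\begin{lemma}\label{lem:shift}
For $T,\eps>0$ there are $c>0$ and $n_0$ such that for all $n\ge n_0$, all real diagonal $D$ with $\|D\|_\infty\le T$ and all $R\in\sE_n$,
$$
\Pro\Big(d\big(L(UDV^*+R),\,\gamma_{\tau(D)}*L(R)\big)>\eps\Big)\le e^{-cn^2}.
$$
\end{lemma}

\begin{proof}
Truncating the series that defines $d$, it suffices to consider a single function $\varphi=\varphi_l$. Put $B:=UDV^*$ and $F:=\int\varphi\,\dint L(B+R)$.

We start with the mean. For $i\ne j$ we have $B_{ij}=u^*Dv$ with $u=U^*e_i$ and $v=V^*e_j$. Given $v$, the vector $u$ is uniform on the unit sphere of $\F^n$ in case $\sM$, and of $v^\perp$ in case $\sH$. Thus $B_{ij}$ has the law of $r\theta$, where $\theta$ is the first coordinate of a uniform unit vector in $\F^n$ or $\F^{n-1}$, independent of $v$, and
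$$
r^2=|Dv|^2\qquad\text{or}\qquad r^2=|Dv|^2-(v^*Dv)^2,
$$
respectively. Writing $v$ as a normalized Gaussian vector and using Chebyshev's inequality and $0\le r\le T$, we get $\E|r-\tau(D)|\to0$ uniformly in $D$. The same representation couples $\theta$ with $G$, independently of $v$, so that $\E|\sqrt n\,\theta-G|\to0$. Therefore
$$
\big|\E\varphi(\sqrt nB_{ij}+z)-\E\varphi(\tau(D)G+z)\big|\le T\,\E|\sqrt n\,\theta-G|+\E|r-\tau(D)|\to0
$$
uniformly in $z\in\F$ and $D$. The diagonal entries contribute an error of at most $2/n$. So $\E F-\int\varphi\,\dint(\gamma_{\tau(D)}*L(R))\to0$ uniformly in $D$ and $R$.

As in \eqref{eq:metric}, $F$ is a $2T/\sqrt n$-Lipschitz function of $(U,V)$ in case $\sM$, and of $U$ in case $\sH$. For $\beta\in\{2,4\}$, Proposition \ref{prop:conc} yields $\Pro(|F-\E F|>t)\le2e^{-c_0n^2t^2/(4T^2)}$, which proves the claim. For $\beta=1$ we first multiply the last columns of $U$ and $V$ by $\det U$ and $\det V$. The new matrices are Haar distributed on $SO(n)$, and $F$ changes by at most $2T/\sqrt n$.
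\end{proof}

The two parts of $Y$ are dependent even given $X$, because their ranges are orthogonal. We remove this dependence by a rotation that moves only a subspace of small dimension.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By \eqref{eq:dilation} and \eqref{eq:rep} we may replace $\mu_n$ by $L(Y)$. Condition on $X$ and put $k:=\operatorname{rank}D^\sharp$. By Haar invariance we may assume that $D^\sharp$ occupies the first $k$ positions. Let $(U',V')$ be an independent copy of $(U,V)$.

Choose a unitary matrix $O_1$ with $O_1U'e_i=Ue_i$ for $i\le k$, which is the identity on the orthogonal complement of the vectors $Ue_i,U'e_i$, $i\le k$. By the Gram--Schmidt procedure it can be taken as a measurable function of these $2k$ vectors. Given these vectors, the last $n-k$ columns of $U'$ form a uniform orthonormal basis of the complement of its first $k$ columns. Hence $O_1U'$ has the same first $k$ columns as $U$, followed by a uniform orthonormal basis of their complement, and so it is Haar distributed. Construct $O_2$ in the same way from $V$ and $V'$, with $O_2=O_1$ in case $\sH$. Then $(O_1U',O_2V')$ has the law of $(U,V)$. Consequently $(Y,Y^\sharp)$ has the conditional law of
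$$
(R+O_1BO_2^*,\,R),\qquad\text{where}\quad R:=UD^\sharp V^*,\quad B:=U'D^\flat V'^*.
$$
Each $O_i-I$ has rank at most $2k$ and operator norm at most $2$. So $\|O_1BO_2^*-B\|_2\le4T\sqrt{2k}$, and \eqref{eq:metric} gives
$$
d\big(L(R+O_1BO_2^*),\gamma_\sigma*L(R)\big)\le4T\sqrt{2k/n}+|\tau(D^\flat)-\sigma|+d\big(L(R+B),\gamma_{\tau(D^\flat)}*L(R)\big).
$$
The first two terms tend to zero overwhelmingly by \eqref{eq:bulk}. Given $X$, the matrices $B$ and $R$ are independent. Lemma \ref{lem:shift}, applied conditionally on $(X,R)$, therefore handles the third term.
\end{proof}

It remains to control the size of the large part. The next lemma rests on an elementary version of the restricted range inequalities for weighted polynomials, see \cite{ST}.

\begin{lemma}\label{lem:large}
Let $0<p<\infty$ and $0<a'<a$. For all sufficiently large $T$,
$$
\lim_{n\to\infty}\E\, e^{a'n\|Y^\sharp\|_p^p}=1\qquad\text{and}\qquad\lim_{n\to\infty}\Pro(\|Y\|_\infty\le T)=1.
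$$
\end{lemma}

\begin{proof}
The function $z\mapsto\int_0^1\log|u-z|\,\dint u-\log(1+|z|)$ is continuous on $\R$ and vanishes at infinity. Since $|t-z|\le(1+|t|)(1+|z|)$, there is $C\ge1$ such that
$$
\log|t-z|\le\log\big(C(1+|t|)\big)+\int_0^1\log|u-z|\,\dint u,\qquad t,z\in\R.
$$
As a function of one variable $t=x_i$, each weight in \eqref{eq:weights} is a multiple of some $P(t)=\prod_l|t-z_l|^{\beta_l}$ with $z_l\in\R$, $\beta_l\ge0$ and $\sum_l\beta_l\le2\beta n$. Summing over $l$ and applying Jensen's inequality, we obtain
$$
P(t)\le\big(C(1+|t|)\big)^{2\beta n}\int_0^1P(u)\,\dint u\le\big(C(1+|t|)\big)^{2\beta n}e^{an}\int_0^1P(u)\,e^{-anu^p}\,\dint u.
$$
Thus the conditional density of $X_i$ given all other coordinates is at most $(C(1+|t|))^{2\beta n}e^{an(1-|t|^p)}$, whatever their values. If $T$ is large, this is at most $e^{-(a+a')n|t|^p/2}$ for all $|t|>T$ and all $n$.

Put $g(t):=\exp(a'n|t|^p\mathbf 1_{\{|t|>T\}})$ and $\eta_n:=\int_{|t|>T}e^{-(a-a')n|t|^p/2}\,\dint t$. Then $n\eta_n\to0$ and $\E[g(X_i)\mid X_j,\,j\ne i]\le1+\eta_n$. Removing one factor at a time gives
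$$
1\le\E\, e^{a'n\|Y^\sharp\|_p^p}=\E\prod_{i=1}^ng(X_i)\le(1+\eta_n)^n\to1.
$$
Finally, $\Pro(\|Y\|_\infty>T)\le n\eta_n$.
\end{proof}

\section{Kernels with prescribed value distribution}\label{sec:kernels}

Matrices with singular values of order $\sqrt n$ are naturally described by kernels, as in the work of Chatterjee and Varadhan \cite{CV}. By a \emph{kernel} we mean a function $K\in L^2([0,1]^2;\F)$, which in case $\sH$ has to satisfy $K(y,x)=\overline{K(x,y)}$. We identify $K$ with its integral operator, so that $\|K\|_p$ is a Schatten norm and $\|K\|_2$ is also the $L^2$-norm. Let $\nu_K\in\cP$ be the image of Lebesgue measure under $K$. With $\inf\emptyset=\infty$, define
$$
\Phi_p(\nu):=\inf\{\|K\|_p^p:\nu_K=\nu\},\qquad\nu\in\cP.
$$

For $A\in\sE_n$, the step kernel $\sqrt nA_{\lceil nx\rceil\lceil ny\rceil}$ has value distribution $L(A)$ and singular values $s_i(A)/\sqrt n$. Hence
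\begin{equation}\label{eq:step}
\Phi_p(L(A))\le n^{-p/2}\|A\|_p^p.
\end{equation}
Conversely, averaging a kernel $K$ over the cells of the $(n\times n)$-grid gives $\Pi_nK\Pi_n$, where $\Pi_n$ is the orthogonal projection onto step functions. These averages converge to $K$ in $L^2$. The corresponding matrices $R_n\in\sE_n$ therefore satisfy
\begin{equation}\label{eq:discrete}
s_i(R_n)\le\sqrt n\,s_i(K)\quad\text{for all }i,\qquad L(R_n)\to\nu_K.
\end{equation}

\begin{proposition}\label{prop:Phi}
Let $0<p<2$.
\begin{itemize}
\item[(i)] We have $\Phi_p(\nu)\ge m_2(\nu)^{p/2}$, with equality for all $\nu$ in case $\sM$.
\item[(ii)] The sub-level sets of $\Phi_p$ are compact.
\item[(iii)] In case $\sH$, every $\nu\in\cP$ with $m_2(\nu)<\infty$ is of the form $\nu_K$. It satisfies $\Phi_p(\nu)<\infty$ if $p>1$, and also if $\beta=1$ and $p>1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
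(i) We have $\|K\|_p\ge\|K\|_2=m_2(\nu_K)^{1/2}$, with equality if $K$ has rank at most one. In case $\sM$ we may take $K(x,y)=g(x)$, where $g$ has distribution $\nu$.

(ii) In case $\sM$ this follows from (i). In case $\sH$, let $K_m$ be kernels with $\limsup_m\|K_m\|_p^p\le t$. It suffices to find a kernel $K$ with $\|K\|_p^p\le t$ and $\nu_{K_m}\to\nu_K$ along a subsequence. Write
$$
K_m(x,y)=\sum_{k\geq1}\lambda_{m,k}\,g_{m,k}(x)\overline{g_{m,k}(y)}
$$
with orthonormal functions $g_{m,k}$ and real $\lambda_{m,k}$ such that $|\lambda_{m,k}|=s_k(K_m)\le k^{-1/p}\|K_m\|_p$. Then
\begin{equation}\label{eq:tail}
\sum_{k>r}\lambda_{m,k}^2\le r^{1-2/p}\|K_m\|_p^2,\qquad r\geq1.
\end{equation}
The laws of the maps $(g_{m,k})_k:[0,1]\to\F^\N$ are tight. Replacing such a map by another with the same law changes neither $\nu_{K_m}$ nor the orthonormality. By Skorokhod's representation theorem we may thus assume, along a subsequence, that $g_{m,k}\to g_k$ almost everywhere and $\lambda_{m,k}\to\lambda_k$ for each $k$.

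By Fatou's lemma, $J:(c_k)\mapsto\sum_kg_kc_k$ is a contraction from $\ell_2$ to $L^2$. So $K:=J\diag(\lambda_k)J^*$ satisfies $\|K\|_p^p\le\sum_k|\lambda_k|^p\le t$, and $K=\sum_k\lambda_kg_k(x)\overline{g_k(y)}$ in $L^2$. The sum of the first $r$ terms of $K_m$ converges almost everywhere to that of $K$, and the remainders are uniformly small in $L^2$ by \eqref{eq:tail}. Hence $K_m\to K$ in measure, and $\nu_{K_m}\to\nu_K$.

(iii) For $k\ge1$ consider the $2^{k-1}$ squares $I\times I'$, where $I$ and $I'$ are the left and right halves of a dyadic interval of length $2^{1-k}$. Over all $k$, these squares partition $\{x<y\}$ up to a null set. Let $\nu_k\in\cP$ have finite second moments. On each square of level $k$ let $K_k$ be a function of $x$ alone with distribution $\nu_k$. Extend $K_k$ self-adjointly to the reflected squares, and by zero elsewhere. It has $2^k$ singular values equal to $2^{-k}m_2(\nu_k)^{1/2}$, and the others vanish. Thus $K:=\sum_kK_k$ satisfies
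$$
\nu_K=\sum_{k\geq1}2^{-k}\nu_k,\qquad \|K_k\|_p^p=2^{k(1-p)}m_2(\nu_k)^{p/2}.
$$
The choice $\nu_k=\nu$ gives $\nu_K=\nu$, and $\sum_k\|K_k\|_p<\infty$ if $p>1$.

Now let $\beta=1$ and $1/2<p\le1$. The quantile function $Q$ of $\nu$ is monotone, so it is differentiable at some $u\in(0,1)$. Extend $Q$ periodically and let $\nu_k$ be the distribution of $Q-Q(u)$ on $u+[2^{-k},2^{1-k})$. Then $m_2(\nu_k)=O(4^{-k})$, so that $\sum_k\|K_k\|_p^p<\infty$. The kernel $Q(u)+K$ has value distribution $\nu$.
\end{proof}

The next example shows that equality in (i) can fail in case $\sH$, and that the condition $p>1$ in (iii) is sharp for $\beta=2$. It is a continuous counterpart of the fact that transitive tournaments have the least skew energy \cite{DLSS}.

\begin{example}\label{ex:zeta}
In case $\sH$ with $\beta=2$, the measure $\nu=\frac12(\delta_\ii+\delta_{-\ii})$ satisfies
$$
\Phi_p(\nu)=\begin{cases}2(2^p-1)\,\pi^{-p}\,\zeta(p)&:1<p<2\\+\infty&:0<p\le1.\end{cases}
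$$
Indeed, $\nu_K=\nu$ means that $K=\ii\Sigma$, where $\Sigma$ is antisymmetric with values $\pm1$. The non-zero eigenvalues of $\Sigma$ come in pairs $\pm\ii\omega_k$ with $\omega_k>0$, and $\|K\|_p^p=2\sum_k\omega_k^p$. The Hilbert--Fredholm expansion of the regularized determinant of a Hilbert--Schmidt operator \cite[Chapter 9]{Simon} reads
$$
\prod_k(1+t^2\omega_k^2)={\det}_2(I+t\Sigma)=\sum_{m\ge0}\frac{t^m}{m!}\int_{[0,1]^m}\det\big(\Sigma(x_j,x_l)\mathbf 1_{\{j\ne l\}}\big)_{j,l\le m}\,\dint x.
$$
The determinants vanish for odd $m$. For even $m$ they are at least $1$, since the Pfaffian is a sum of an odd number of signs. Hence
$$
\prod_k(1+t^2\omega_k^2)\ge\cosh t=\prod_{k\ge1}\Big(1+\frac{4t^2}{\pi^2(2k-1)^2}\Big).
$$
Take logarithms and integrate against $t^{-1-p}\,\dint t$ over $(0,\infty)$. By scaling, this turns $\log(1+t^2\omega^2)$ into $c_p\omega^p$ with $0<c_p<\infty$. So $\|K\|_p^p\ge2(2/\pi)^p\sum_{k\geq1}(2k-1)^{-p}$, which is the stated value. Equality holds for $\Sigma(x,y)=\operatorname{sgn}(x-y)$, whose eigenfunctions $e^{\ii\pi(2k-1)x}$, $k\in\mathbb Z$, have eigenvalues $2/(\ii\pi(2k-1))$.
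\end{example}

\section{Application to large deviations: the speed $n^{1+p/2}$}\label{sec:LDP}

\subsection{The LDP for the empirical measure of the entries}
We can now state the main result.

\begin{thm}\label{thm:main}
Let $0<p<2$ and $\beta\in\{1,2,4\}$. In case $\sM$ or case $\sH$, let $Z^{(n)}\sim\bP_{n,p,\bW_n,\beta}$ and $\mu_n=L(n^{1/p}Z^{(n)})$.
\begin{itemize}
\item[(i)] If $(W_n/n^2)_{n\in\N}$ is tight and $v_n/n^{1+p/2}\to\infty$, then $(\mu_n)_{n\in\N}$ satisfies no LDP on $\cP$ with speed $v_n$ and a good rate function.
\item[(ii)] If \eqref{W} holds, then $(\mu_n)_{n\in\N}$ satisfies an LDP on $\cP$ with speed $n^{1+p/2}$ and good rate function
$$
\mathcal I(\mu)=\begin{cases}\big(\frac\kappa p+\alpha\big)\,\Phi_p(\nu)&:\mu=\gamma_\sigma*\nu\text{ for some }\nu\in\cP\\+\infty&:\text{otherwise,}\end{cases}
$$
where $\sigma$ is given by \eqref{eq:constants}. In case $\sM$ the first line equals $(\frac\beta p+\alpha)(m_2(\mu)-\sigma^2)^{p/2}$.
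\end{itemize}
\end{thm}

\begin{rmk}
The measure $\nu$ is determined by $\mu$, because the characteristic function of $\gamma_\sigma$ has no zeros. The mixtures $\bW_n=\vartheta_n\delta_0+(1-\vartheta_n)\bG(\alpha_n,1)$ with $\alpha_n/n^2\to\alpha$, considered in \cite{KT}, all fall under (i). They fall under (ii) if $\alpha=0$ or $\vartheta_n\equiv0$. If $\alpha>0$ and $\vartheta_n\to\vartheta\in(0,1)$, then (ii) applies to each component, and the LDP holds with the minimum of the two rate functions.
\end{rmk}

The upper bound will follow from Section \ref{sec:entries}. For the lower bound we translate $Y$ by a deterministic matrix of bounded rank. The use of translations in heavy-tailed problems was developed systematically by Augeri \cite{Aug20}.

\begin{lemma}\label{lem:lower}
Let $0<p<2$ and $\alpha\ge0$. Suppose that, along some subsequence, $\liminf\Pro(|W_n/n^2-\alpha|<\delta)>0$ for every $\delta>0$. Then, along this subsequence, every kernel $K$ and every $\eps>0$ satisfy
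$$
\liminf\frac1{n^{1+p/2}}\log\Pro\big(d(\mu_n,\gamma_\sigma*\nu_K)<\eps\big)\ge-a\|K\|_p^p.
$$
\end{lemma}

\begin{proof}
Truncating the singular value or eigenvalue expansion of $K$ approximates it in $L^2$ without increasing $\|K\|_p$. So we may assume that $K$ has finite rank $r$. Take $R_n$ as in \eqref{eq:discrete} and $T>b$ as in Lemma \ref{lem:large}, and put
$$
\mathcal G_n:=\big\{A\in\sE_n:\|A\|_\infty\le T,\ d(L(A+R_n),\gamma_\sigma*\nu_K)<\eps/2\big\}.
$$
With probability tending to one we have $Y=UD^\flat V^*$. Lemma \ref{lem:shift}, applied conditionally on $X$, together with \eqref{eq:bulk} and \eqref{eq:discrete}, shows that $\Pro(Y\in\mathcal G_n)\to1$.

For $A\in\mathcal G_n$, Weyl's inequalities give $s_i(A+R_n)\le\sqrt n\,s_i(K)+T$ for $i\le r$, and $s_{i+r}(A+R_n)\le s_i(A)$ for $i\le n-r$. Therefore
$$
\|A+R_n\|_p^p\le\|A\|_p^p+n^{p/2}\big(\|K\|_p^p+o(1)\big)
$$
uniformly on $\mathcal G_n$. Comparing the density of $Y$ at $A+R_n$ and at $A$, we get
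\begin{equation}\label{eq:translate}
\Pro\big(d(L(Y),\gamma_\sigma*\nu_K)<\eps/2\big)\ge\Pro(Y\in\mathcal G_n+R_n)\ge e^{-an^{1+p/2}(\|K\|_p^p+o(1))}.
\end{equation}

By \eqref{eq:dilation} and \eqref{eq:rep} there is $\delta>0$ such that $d(\mu_n,L(Y))<\eps/2$ whenever $|S/n^2-\kappa/p|<\delta$ and $|W_n/n^2-\alpha|<\delta$. The first condition concerns $Y$ only and fails with probability at most $e^{-cn^2}$, which is negligible in \eqref{eq:translate} because $p<2$. The second is independent of $Y$, and its probability is bounded away from zero along the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Choose a subsequence along which $W_n/n^2$ converges in distribution, and let $\alpha$ be a point in the support of the limit. Then Lemma \ref{lem:lower} applies. With the constant kernel $t\in\R$ it gives
$$
\limsup_{n\to\infty}\frac1{v_n}\log\Pro\big(d(\mu_n,\gamma_\sigma*\delta_t)\le\eps\big)=0\qquad\text{for all }\eps>0.
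$$
By lower semi-continuity, any rate function for the speed $v_n$ vanishes at $\gamma_\sigma*\delta_t$ for every $t\in\R$. This family is not tight, so the rate function is not good.

(ii) The set $\mathcal K_t:=\{\mathcal I\le at\}$ is a continuous image of $\{\Phi_p\le t\}$, so it is compact by Proposition \ref{prop:Phi}. The lower bound for open sets follows from Lemma \ref{lem:lower} by taking the infimum over $K$.

Let $C$ be closed with $\inf_C\mathcal I>0$, and let $0<at<\inf_C\mathcal I$. Then $C$ has positive distance from $\mathcal K_t$. Fix $0<a'<a$ and take $T>b$ as in Lemma \ref{lem:large}. If $\|Y^\sharp\|_p^p\le tn^{p/2}$, then $\gamma_\sigma*L(Y^\sharp)\in\mathcal K_t$ by \eqref{eq:step}. Theorem \ref{thm:conv}, Lemma \ref{lem:large} and Markov's inequality give, for large $n$,
$$
\Pro(\mu_n\in C)\le e^{-cn^2}+\Pro\big(\|Y^\sharp\|_p^p>tn^{p/2}\big)\le e^{-cn^2}+2e^{-a'tn^{1+p/2}}.
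$$
Letting $a'\uparrow a$ and $at\uparrow\inf_C\mathcal I$ proves the upper bound. The formula in case $\sM$ follows from Proposition \ref{prop:Phi} (i) and $m_2(\gamma_\sigma*\nu)=\sigma^2+m_2(\nu)$.
\end{proof}

\subsection{Matrix $p$-balls and entrywise $\ell_q$-balls}
Schechtman and Zinn \cite{SZ} estimated the part of an $\ell_p^n$-ball outside an $\ell_q^n$-ball, and Wang and Zeng \cite{WZ} treated two Schatten balls. Theorem \ref{thm:main} allows us to take one ball of each kind. The answer is explicit in both cases. Put $h_q(t):=\E|\sigma G+t|^q$ for $t\ge0$.

\begin{cor}\label{cor:volume}
Let $0<p,q<2$ and assume \eqref{W}. Then $m_q(\mu_n)$ satisfies an LDP with speed $n^{1+p/2}$. Its good rate function equals $a\,(h_q^{-1}(x))^p$ for $x\ge h_q(0)$ and $+\infty$ otherwise. In particular, with $\alpha=0$ in \eqref{eq:constants} and any $t>0$,
$$
\lim_{n\to\infty}\frac1{n^{1+p/2}}\log\frac{\vol\big\{A\in\B^n_{p,\beta}:\sum_{i,j}|A_{ij}|^q>h_q(t)\,n^{2-q/p-q/2}\big\}}{\vol(\B^n_{p,\beta})}=-\frac\kappa p\,t^p.
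$$
\end{cor}

\begin{proof}
The functional $\int\min\{|z|,M\}^q\,\mu(\dint z)$ is continuous on $\cP$ and differs from $m_q(\mu)$ by at most $M^{q-2}m_2(\mu)$. The moment $m_2$ is bounded on the sub-level sets of $\mathcal I$. Moreover $m_2(\mu_n)\le\rho_n^2(T^2+\|Y^\sharp\|_p^2/n)$, so Lemma \ref{lem:large} gives
$$
\lim_{s\to\infty}\limsup_{n\to\infty}\frac1{n^{1+p/2}}\log\Pro(m_2(\mu_n)>s)=-\infty.
$$
The contraction principle for exponentially good approximations \cite[Theorem 4.2.23]{DZ} now yields an LDP with good rate function $x\mapsto\inf\{a\Phi_p(\nu):m_q(\gamma_\sigma*\nu)=x\}$.

To evaluate it, use $|z|^q=c_q\int_0^\infty(1-e^{-u|z|^2})u^{-1-q/2}\,\dint u$ and $\E e^{-u|\sigma G+z|^2}=A_ue^{-B_u|z|^2}$, where $c_q,A_u,B_u>0$. These show that $s\mapsto h_q(\sqrt s)$ is strictly increasing and concave. It is also continuous and unbounded. If $\Phi_p(\nu)<\infty$, then Jensen's inequality and Proposition \ref{prop:Phi} (i) give
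$$
h_q(0)\le m_q(\gamma_\sigma*\nu)=\int h_q(|z|)\,\nu(\dint z)\le h_q\big(m_2(\nu)^{1/2}\big)\le h_q\big(\Phi_p(\nu)^{1/p}\big).
$$
The last two inequalities are equalities for $\nu=\delta_t$, $t\ge0$. This identifies the rate function. Since it is continuous and increasing on $[h_q(0),\infty)$, the volume formula follows from the case of the uniform distribution.
\end{proof}

The speed here does not depend on $q$. If the entrywise ball is replaced by a Schatten $q$-ball with $q\neq p$, the speed is $n^{1+\min\{p/q,1\}}$ by \cite[Theorem 1.2]{WZ}. At $q=2$, where the two kinds of balls coincide, our formula turns into theirs.

\section{Application to large deviations: the speed $n^2$}\label{sec:fast}

We finish by showing that the scale of the dimension reappears away from the Gaussian convolutions, and also for $p\ge2$. In particular, the slower speed occurs exactly for $p<2$. We determine only the order of the exponent here, not a rate function.

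\begin{thm}\label{thm:fast}
Assume \eqref{W}. Each of the following probabilities lies between $e^{-Cn^2}$ and $e^{-cn^2}$ for large $n$, with constants $0<c<C<\infty$ independent of $n$:
\begin{itemize}
\item[(i)] $\Pro(d(\mu_n,\mu)<\eps)$, if $0<p<2$, $\mu\in\cP$ is not of the form $\gamma_\sigma*\nu$ with $\nu\in\cP$, and $\eps>0$ is sufficiently small;
\item[(ii)] $\Pro(d(\mu_n,\gamma_\sigma)>\eps)$, if $2\le p<\infty$ and $0<\eps<d(\delta_0,\gamma_\sigma)$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Upper bounds.} Tightness of a sequence $\gamma_\sigma*\nu_m$ implies that of $\nu_m$. So $\{\gamma_\sigma*\nu:\nu\in\cP\}$ is closed, and the upper bound in (i) follows from Theorem \ref{thm:conv}. If $p>2$, then outside an event of probability at most $e^{-cn^2}$ we have
$$
m_2(L(Y^\sharp))\le T^{2-p}\,\frac{\|Y\|_p^p}n=T^{2-p}\frac S{an^2}\le2T^{2-p}.
$$
For large $T$, Theorem \ref{thm:conv} and \eqref{eq:metric} give the upper bound in (ii). If $p=2$, the entries of $\sqrt n\,Y$ (in case $\sH$, those above the diagonal) are independent with law $\gamma_\sigma$. The bound then follows from Hoeffding's inequality, \eqref{eq:dilation} and \eqref{eq:rep}.

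\emph{Lower bounds.} Let $K$ be a kernel of finite rank if $p<2$, and let $K=0$ if $p\ge2$. We show that $\Pro(d(\mu_n,\nu_K)<\eps)\ge e^{-Cn^2}$ for every $\eps>0$, with $C$ depending on $\eps$. This gives (ii). It also gives (i), since by Proposition \ref{prop:Phi} and truncation the value distributions of finite rank kernels are dense in $\cP$.

With $R_n$ as in \eqref{eq:discrete}, put $A_n:=R_n+(\kappa n/(pa))^{1/p}e_1e_1^*$. Only one entry of $R_n$ has been changed, so $L(A_n)\to\nu_K$. Since $\|R_n\|_p=o(n^{1/p})$, we also have $a\|A_n\|_p^p/n\to\kappa/p$. Choose $\delta$ as at the end of the proof of Lemma \ref{lem:lower}.

If $\|A-A_n\|_\infty\le\eta$, then $\|A-A_n\|_2\le\eta\sqrt n$ and $\|A-A_n\|_p\le\eta n^{1/p}$. For small $\eta>0$ and large $n$, all such $A$ therefore satisfy
$$
d(L(A),\nu_K)<\eps/2\qquad\text{and}\qquad\big|a\|A\|_p^p/n-\kappa/p\big|<\delta.
$$
In particular, the density of $Y$ at $A$ is at least $e^{-(\kappa/p+\delta)n^2}$ times its maximum. With $T$ as in Lemma \ref{lem:large}, the substitution $A=A_n+(\eta/T)B$ gives
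$$
\Pro(\|Y-A_n\|_\infty\le\eta)\ge(\eta/T)^{N_n}\,e^{-(\kappa/p+\delta)n^2}\,\Pro(\|Y\|_\infty\le T)\ge e^{-Cn^2}.
$$
The event $|W_n/n^2-\alpha|<\delta$ is independent of $Y$ and has probability tending to one. On the intersection of the two events we have $d(\mu_n,\nu_K)<\eps$.
\end{proof}

\end{document}
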